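\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\BB{\bar{\mathbb{B}}}
\def\TT{\mathbb{T}}
\def\calD{\mathcal{D}}
\def\calO{\mathcal{O}}
\def\tr{^{\mathsf{T}}}
\def\str{^{\star}}
\def\e{\mathrm{e}}
\def\ul{\underline{u}}
\def\uh{\bar u}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Complete Tracking With Bounded Thrust and Torque:\\ A Necessary and Sufficient Condition on Convex Thrust Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a rigid vehicle with one unidirectional thruster can track, to arbitrary accuracy, every smooth reference whose thrust demand stays well inside a given open convex set. Thrust and three-axis torque are bounded, while angular rate and throttle rate are not. The translational dynamics are assumed to be Lipschitz and robustly stabilizable by small inputs. The answer is a necessary and sufficient condition on the torque-free motions of the body, and it does not depend on the torque limit. If it holds, a causal controller tracks all these references from every initial state. If it fails, some periodic demand leaves an error that no input can remove. With zero idle thrust, such tracking is possible around free fall exactly when the body is neither a Lagrange top nor a Hess top with respect to its thrust axis. The least thrust that any rigid vehicle needs for this task is also found.
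\end{abstract}

\section{INTRODUCTION}

A multirotor or a rocket steers by turning its only thruster. When the required thrust passes through zero, its direction can reverse instantly, and no body can turn that fast. Most tracking controllers avoid this \emph{free-fall singularity} by restricting the reference~\cite{lee,naldi}.

Willebeek-LeMair and Woolsey~\cite{pivot} asked instead for \emph{complete} tracking, in which every smooth reference is allowed. For a planar pivot, they proved that exact complete tracking is impossible and that practical complete tracking (PCT) is possible with any prescribed accuracy. They later treated the spatial gimbal and a positive idle thrust, with a thrust tolerance that must exceed the idle level~\cite{gimbal}. Neither design has an upper limit on thrust or angular acceleration, and finite control authority is left open in~\cite{pivot}. Thrust and torque are both limited in~\cite{martins}, for a restricted class of references. Exact thrust reversal of a single propeller with bounded motor torque is characterized in~\cite{ali}.

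With bounded thrust, the demands of the reference must be confined to some envelope. This paper asks which envelopes admit complete tracking when the torque is bounded too. There are three contributions, all under the assumptions of Section~\ref{sec:problem}.

The first is a necessary and sufficient condition for every inertia matrix, thrust axis, throttle interval, and bounded open convex envelope (Theorem~\ref{th:main}). Necessity holds against inputs that know the whole future. Sufficiency uses neither preview nor derivatives of the demand.

The second is a list of the vehicles for which the singularity is a true obstruction (Theorem~\ref{th:freefall}). The list contains the gimbal of~\cite{gimbal}, once its inputs are bounded, and every multirotor that is dynamically symmetric about its thrust axis. These vehicles cannot approximate certain arbitrarily slow and weak demands. If the thrust axis is principal, any difference between the roll and pitch inertias removes the obstruction.

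The third is the least thrust with which a rigid vehicle can cover a ball of demands centered at free fall, for zero idle thrust (Theorem~\ref{th:budget}). It is about $3.31$ times the radius. It is attained by mounting the thruster about $71.4^\circ$ from the unstable principal axis.

The controller tumbles the body and modulates the throttle, and several of its ingredients are known. Fast oscillation gives practical tracking of infeasible references in~\cite{morin}, and spinning multicopters fly on their mean thrust in~\cite{mueller}. The throttle rule is Blackwell's approachability strategy~\cite{blackwell}. The flip about the intermediate axis is the tennis racket effect~\cite{racket}, which has been proposed for spacecraft maneuvers~\cite{trivailo}. The quasi-periodicity of the free body~\cite{arnold} and Hess's inertia relation~\cite{hess} are classical. What is new here is the exact extent of what these mechanisms achieve, and the proof that nothing else achieves more.

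Section~\ref{sec:problem} states the criterion and proves its necessity. Section~\ref{sec:design} constructs the controller. Section~\ref{sec:freefall} evaluates the criterion at free fall, Section~\ref{sec:example} works out a multirotor example, and Section~\ref{sec:conclusions} concludes.

Throughout, $\e_i$ are the coordinate vectors, $\BB$ is the closed unit ball of $\RR^3$, $\hat v w=v\times w$, and $\TT^2=(\RR/2\pi\mathbb Z)^2$. The support function of a compact set $Z$ is $h_Z(\xi)=\max_{z\in Z}\xi\tr z$. The symbol $\rightharpoonup$ denotes weak$^*$ convergence in $L^\infty$ of a compact interval. On bounded sets it is metrizable and is equivalent to uniform convergence of primitives. The constant $C$ may change from line to line.

\section{PROBLEM FORMULATION}\label{sec:problem}

The vehicle is modeled by
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x&=f(t,x)+g(t,x)\lambda u_1,\qquad \lambda=Rb,\label{eq:outer}\\
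\dot R&=R\hat\omega,\\
J\dot\omega&=J\omega\times\omega+u_2,
\end{align}
\end{subequations}
with outer-loop state $x\in\RR^n$, attitude $R\in SO(3)$, body-fixed thrust axis $b\in\SS^2$, and inertia $J=\diag(J_1,J_2,J_3)$, $0<J_1\le J_2\le J_3$. The body is \emph{triaxial} if the $J_i$ are distinct. It is \emph{symmetric about $b$} if $J$ commutes with all rotations about $b$. The gimbal of~\cite{gimbal} is the case $J=I$.

Fix $0\le\ul<\uh<\infty$ and $0<U<\infty$. Measurable inputs are \emph{admissible} if
\begin{equation}
\ul\le u_1(t)\le\uh,\qquad \|u_2(t)\|\le U.
\end{equation}
The same word is applied to the resulting solutions and thrust histories $a=\lambda u_1$, for any initial state.

\begin{assumption}\label{as:regular}
The maps $f,g$ are smooth and globally Lipschitz in $x$, uniformly in $t$. The matrix $g$ is bounded and $g\tr g$ is uniformly positive definite. The derivative of $G(t)=g(t,x(t))$ is bounded uniformly over admissible solutions.
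\end{assumption}

The conditions on $g$ hold whenever $g$ is constant with full column rank. As in~\cite{pivot}, introduce the surrogate system
\begin{equation}\label{eq:surrogate}
\dot y=f(t,y)+g(t,y)u_a+w,\qquad u_a\in\RR^3.
\end{equation}
A \emph{reference} $x\str$ is a solution of~\eqref{eq:surrogate} with $w=0$ and a smooth input $u_a=a\str$, called its \emph{demand}. Let $X\str(K)$ be the set of references whose demands take values in $K$.

\begin{assumption}\label{as:baseline}
For each compact $K$ and $\epsilon>0$ there are a locally Lipschitz law $u_a=\kappa(t,y,x\str,a\str)$ with $\|\kappa-a\str\|\le\epsilon$, a number $w_0>0$, and a class $\mathcal K$ function $\gamma$ with the following property. If $x\str\in X\str(K)$, $w$ is locally bounded, and $\bar w=\limsup_{t\to\infty}\|w\|<w_0$, then every closed-loop solution of~\eqref{eq:surrogate} satisfies $\limsup_{t\to\infty}\|y-x\str\|\le\gamma(\bar w)$.
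\end{assumption}

This is a bounded-input version of the baseline hypothesis of~\cite{pivot}. It is used only for the positive results, and is verified for multirotors in Section~\ref{sec:example}.

\begin{definition}
An \emph{envelope} is a nonempty bounded open convex set $\calD\subset\RR^3$. It is \emph{trackable} if, for every compact $K\subset\calD$ and $\Delta>0$, some causal controller with admissible inputs ensures
\begin{equation}\label{eq:objective}
\limsup_{t\to\infty}\|x(t)-x\str(t)\|\le\Delta
\end{equation}
for all $x\str\in X\str(K)$ and all initial states. A causal controller uses only present and past values of the state, $x\str$, and $a\str$. A reference has an \emph{error floor} if, for some $\Delta>0$, no admissible solution satisfies~\eqref{eq:objective}.
\end{definition}

\subsection{Torque-Free Motions and the Criterion}

When $\omega\ne0$, write $J\omega=\Omega m$ with $\Omega>0$ and $m\in\SS^2$, and put $q=(R,m)$. Then
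\begin{equation}\label{eq:polar}
\dot\Omega=m\tr u_2,\qquad \dot q=\Omega V(q)+Y,
\end{equation}
where
\begin{align*}
V(q)&=\bigl(R\,\widehat{J^{-1}m},\ m\times J^{-1}m\bigr),\\
Y&=\bigl(0,\ \Omega^{-1}(I-mm\tr)u_2\bigr).
\end{align*}
In particular $|\dot\Omega|\le U$ and $\|Y\|\le U/\Omega$. The flow $\phi_\tau$ of $V$ is the \emph{free flow}. It preserves the \emph{axis} $\ell=Rm$ and the energy $H=m\tr J^{-1}m$. Define
\[
\alpha=(J_1^{-1}-J_2^{-1})^{1/2},\qquad \beta=(J_2^{-1}-J_3^{-1})^{1/2}.
\]
Along the free flow,
\begin{equation}\label{eq:euler}
\frac{dm}{d\tau}=\bigl(-\beta^2m_2m_3,\ (\alpha^2+\beta^2)m_1m_3,\ -\alpha^2m_1m_2\bigr).
\end{equation}
For a triaxial body, the \emph{separatrix} is
\[
\Sigma=\{H=1/J_2\}=\{m\in\SS^2:\alpha|m_1|=\beta|m_3|\}.
\]
For other bodies put $\Sigma=\emptyset$. Call $q$ \emph{regular} if $m\notin\Sigma$. The next lemma is a form of the classical description of the free body. The Appendix proves it, since smoothness at the steady spins is needed below.

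\begin{lemma}\label{lem:torus}
On the regular set there are a smooth action $\Psi$ of $\TT^2$ and a smooth nowhere vanishing map $\nu=(\nu_1,\nu_2)$ such that $\ell,H,\nu$ are $\Psi$-invariant and
\[
\phi_\tau(q)=\Psi_{\tau\nu(q)}(q),\qquad \Psi_{(\theta,0)}(R,m)=(e^{\theta\hat\ell}R,m).
\]
Let $\Gamma(q)=\{k\in\mathbb Z^2:k\tr\nu(q)=0\}$. If $J$ is a multiple of $I$, then $\nu_2=0$. Otherwise the \emph{nonresonant} points, where $\Gamma(q)=\{0\}$, are dense. If the body is triaxial, $\nu_2$ never vanishes. If it is symmetric about $b$, then $b\tr m$ is $\Psi$-invariant.
\end{lemma}

The largest thrust component available in a direction $\xi$ is $\sigma(\xi\tr\lambda)$, where
\[
\sigma(s)=\max\{\ul s,\uh s\}.
\]
Let $\langle\cdot\rangle_q$ denote the long-time average along $\phi_\tau(q)$. The function
\begin{equation}\label{eq:support}
h_{Z(q)}(\xi)=\bigl\langle\sigma(\xi\tr\lambda)\bigr\rangle_q
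\end{equation}
is sublinear, so it defines a compact convex set $Z(q)\subset\uh\BB$.

The average exists for regular $q$. Indeed, for a trigonometric polynomial $F=\sum_kF_ke^{ik\tr\theta}$, the average of $F(\tau\nu)$ over an interval tends to $\sum_{k\in\Gamma(q)}F_k$ as the length grows, uniformly in the position of the interval. Uniform approximation extends this convergence to continuous $F$. The convergence in~\eqref{eq:support} is also uniform in $\xi\in\SS^2$, because $\sigma$ is Lipschitz. The same holds for the periodic orbits with $m=\pm\e_2$.

\begin{definition}
A \emph{spin set} is a set $Z(q)$ with $q$ regular. For a triaxial body and $\ell\in\SS^2$, let $Z_\ell^\pm$ be the sets~\eqref{eq:support} of the two periodic orbits $\{m=\pm\e_2,\ Rm=\ell\}$. The convex hull of $Z_\ell^+\cup Z_\ell^-$ is a \emph{flip set}.
\end{definition}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:regular} and~\ref{as:baseline}, an envelope $\calD$ is trackable if and only if each compact $K\subset\calD$ lies in a spin set or a flip set. More precisely:

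(a) Suppose the condition holds, and fix $K$. For all large $\bar\Omega$, a causal admissible controller achieves~\eqref{eq:objective} on $X\str(K)$ with $\Delta=\gamma(C\bar\Omega^{-1}\log\bar\Omega)$ and with $\|J\omega\|\le2\bar\Omega$ eventually. Here $C$ does not depend on $\bar\Omega$. Another such controller, with unbounded $\omega$, achieves $\Delta=0$.

(b) If the condition fails, there is a smooth $1$-periodic demand with values in $\calD$ whose references all have error floors.
\end{theorem}

The condition does not involve $U$. The case $\Delta=0$ is consistent with the impossibility theorem of~\cite{pivot}, which concerns $x\equiv x\str$. Part (b) is proved next, and part (a) in Section~\ref{sec:design}.

\subsection{Necessity of the Criterion}

\begin{lemma}\label{lem:weak}
If a reference with $T$-periodic demand $a\str$ has no error floor, then there are admissible thrust histories $a_j\rightharpoonup a\str$ on $[0,T]$.
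\end{lemma}

\begin{proof}
Let $e=x-x\str$ and $G^+=(G\tr G)^{-1}G\tr$. By Assumption~\ref{as:regular}, $G^+$ and its derivative are bounded, and $a-a\str=G^+\dot e+O(\|e\|)$. Integration by parts gives
\[
\Bigl\|\int_{NT}^{NT+t}(a-a\str)\Bigr\|\le C\sup_{s\ge NT}\|e(s)\|,\qquad 0\le t\le T.
\]
The right side can be made arbitrarily small by choosing the solution and the integer $N$. Time shifts of admissible thrust histories are admissible.
\end{proof}

The next lemma describes such limits. Its main point is that bounded torque gives the two phases of the motion bounded acceleration, however fast the body turns.

\begin{lemma}\label{lem:limits}
Let admissible thrust histories satisfy $a_j\rightharpoonup a\str$ on $[0,T]$, where $a\str$ is measurable. Then at least one of the following holds.

(i) $a\str=u\lambda$ a.e., with $u\ge0$ and $\lambda:[0,T]\to\SS^2$ continuous.

(ii) There is a flip set that contains $a\str(t)$ for a.e.\ $t$.

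(iii) For each $\xi\in\SS^2$ there is a continuous function $h_\xi$ with $\xi\tr a\str(t)\le h_\xi(t)$ a.e. The map $\xi\mapsto h_\xi(0)$ is a uniform limit of support functions of spin sets. If the body is triaxial or symmetric about $b$, then also $h_{\pm\ell}(t)\equiv h_{Z(q_0)}(\pm\ell)$ for some regular $q_0$ with axis $\ell$.
\end{lemma}

\begin{proof}
Subsequences are taken without relabeling. If $\omega_j(0)$ has a bounded subsequence, then $\omega_j$ is uniformly bounded on $[0,T]$. Hence $\lambda_j$ converges uniformly and $u_{1,j}$ converges weakly$^*$, which gives (i).

Otherwise $\Omega_j\to\infty$ uniformly. Let $q_j(0)\to q_0=(R_0,m_0)$ and $\ell=R_0m_0$. Since $Y_j\to0$ uniformly, \eqref{eq:polar} shows that $R_jm_j\to\ell$ and $H(m_j)\to H(m_0)$ uniformly. Moreover,
\begin{equation}\label{eq:pointwise}
\xi\tr a_j\le\sigma(\xi\tr\lambda_j).
\end{equation}

\emph{Case $m_0\in\Sigma$.} Fix a subinterval $E$. Let $\mu$ be a weak limit of the probability measures $|E|^{-1}\int_E\delta_{q_j(t)}\,dt$. For a smooth function $F$,
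\[
\int_E(VF)(q_j)\,dt=\int_E\Omega_j^{-1}\Bigl(\frac{d}{dt}F(q_j)-dF\,Y_j\Bigr)dt\to0,
\]
by integration by parts and $|\dot\Omega_j|\le U$. Thus $\mu$ is invariant under the free flow. It is supported on $\{Rm=\ell,\ m\in\Sigma\}$.

By~\eqref{eq:euler}, $m_2$ is strictly monotone along orbits in $\Sigma\setminus\{\pm\e_2\}$. Poincar\'e recurrence therefore makes $\mu$ a convex combination of the uniform measures on the two periodic orbits $m=\pm\e_2$. By~\eqref{eq:pointwise}, the mean of $a\str$ over $E$ lies in the flip set with axis $\ell$. Lebesgue differentiation gives (ii).

\emph{Case $m_0\notin\Sigma$.} For large $j$, the curves $q_j$ stay in a compact $\Psi$-invariant set of regular points, of the form $\{|H-H(m_0)|\le\delta\}$. Define
\[
\theta_j(t)=\int_0^t\Omega_j\,\nu(q_j)\,ds\in\RR^2.
\]
Since $\nu$ is a first integral of $V$,
\begin{equation}\label{eq:phase}
\|\ddot\theta_j\|=\|\dot\Omega_j\nu+\Omega_j\,d\nu\,Y_j\|\le C.
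\end{equation}
Lemma~\ref{lem:torus} and~\eqref{eq:polar} also give $\frac{d}{dt}\Psi_{-\theta_j}(q_j)=d\Psi_{-\theta_j}Y_j$, which tends to zero uniformly. Hence the distance from $q_j(t)$ to $\Psi_{\theta_j(t)}(q_0)$ tends to zero uniformly.

By a diagonal argument, assume that $k\tr\dot\theta_j(0)$ converges in $[-\infty,\infty]$ for every $k\in\mathbb Z^2$. Let $\Gamma$ be the subgroup on which the limit is finite. For $k\notin\Gamma$, \eqref{eq:phase} implies $|k\tr\dot\theta_j|\to\infty$ uniformly, and integration by parts gives $e^{ik\tr\theta_j}\rightharpoonup0$. For $k\in\Gamma$, the functions $k\tr\theta_j$ are uniformly Lipschitz and vanish at $t=0$. A second diagonal argument makes them all converge uniformly.

Consequently, for a trigonometric polynomial $F$, the sequence $F(\theta_j)$ has a continuous weak$^*$ limit with value $\sum_{k\in\Gamma}F_k$ at $t=0$. Passing to this limit does not increase the supremum norm. A continuous limit therefore exists for every continuous $F$. Let $h_\xi$ be the limit for
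\[
F_\xi(\theta)=\sigma\bigl(\xi\tr\lambda(\Psi_\theta q_0)\bigr).
\]
Then~\eqref{eq:pointwise} gives $\xi\tr a\str\le h_\xi$ a.e.

It remains to identify $h_\xi(0)$. Dividing $k\tr\dot\theta_j(0)$ by $\Omega_j(0)$ shows that $\Gamma\subset\Gamma(q_0)$. The group $\Gamma(q_0)$ is cyclic because $\nu\ne0$, and $\Gamma$ contains $k$ whenever it contains a nonzero multiple of $k$. So either $\Gamma=\Gamma(q_0)$ or $\Gamma=\{0\}$.

In the first case, $h_\xi(0)=h_{Z(q_0)}(\xi)$. In the second, $h_\xi(0)$ is the mean of $F_\xi$ over $\TT^2$. Also $J$ is not a multiple of $I$, for otherwise $(0,1)\in\Gamma$. Hence there are nonresonant points $q\to q_0$, and along them $h_{Z(q)}(\xi)\to h_\xi(0)$ uniformly in $\xi$.

Finally, $\ell\tr\lambda=b\tr m$, so $F_{\pm\ell}$ depends only on $\theta_2$. It is constant if the body is symmetric about $b$. If the body is triaxial, neither $\Gamma$ nor $\Gamma(q_0)$ contains a nonzero vector $(0,k_2)$. In both cases $h_{\pm\ell}(t)$ and $h_{Z(q_0)}(\pm\ell)$ equal the mean of $F_{\pm\ell}$.
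\end{proof}

\emph{Proof of Theorem~\ref{th:main}(b):}
Suppose that every smooth $1$-periodic demand in $\calD$ has a reference with no error floor. The set $\mathcal W$ of weak$^*$ limits of admissible thrust histories on $[0,1]$ is closed. By Lemma~\ref{lem:weak}, it contains all these demands. Periodic mollification preserves values in the open convex set $\calD$. Hence $\mathcal W$ contains every measurable map from $[0,1]$ to $\calD$.

Choose a dense sequence of nonzero points $d_i\in\calD$. There is a measurable $a\str:[0,1]\to\calD$ that takes each value $d_i$ on a set of positive measure in every subinterval. To construct it, enumerate the pairs $(E,i)$, where $E$ is a rational subinterval. For each pair in turn, choose a closed nowhere dense subset of $E$ of positive measure, disjoint from the earlier choices, and set $a\str=d_i$ there. Set $a\str=d_1$ elsewhere.

Apply Lemma~\ref{lem:limits} to $a\str$. Alternative (i) would force $\lambda\equiv d_i/\|d_i\|$ for every $i$, which is impossible. Alternative (ii) puts all of $\calD$ in a flip set. Alternative (iii) and continuity give $\xi\tr d\le h_\xi(0)$ for all $d\in\calD$. Given a compact $K\subset\calD$, choose $\epsilon>0$ with $K+\epsilon\BB\subset\calD$. Choose a spin set with $h_Z(\xi)\ge h_\xi(0)-\epsilon$ on $\SS^2$. Then $h_K\le h_Z$, so $K\subset Z$. Thus the condition of the theorem holds. \hfill$\blacksquare$

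\begin{remark}\label{rem:rate}
If a fixed bound on $\|\omega\|$ is added to admissibility, alternative (i) always holds. The same proof then produces an error floor in every envelope. High angular rates are therefore unavoidable as $\Delta\to0$.
\end{remark}

\section{CONTROLLER DESIGN}\label{sec:design}

The inner loop of~\cite{pivot} keeps the thrust near its commanded value. The inner loop below keeps only the integral of the thrust error small. Fix a compact $K\subset\calD$. The condition in Theorem~\ref{th:main} provides $\epsilon>0$ and a spin or flip set $Z$ with
\begin{equation}\label{eq:margin}
K+3\epsilon\BB\subset Z.
\end{equation}
Let $\calO$ be the free orbit, or the pair of free orbits, that defines $Z$.

\subsection{Inner-loop Design}

\subsubsection{Reaching the Orbit}
By~\eqref{eq:polar}, a torque parallel to $m$ changes $\Omega$ and leaves $q$ on its free orbit. The torque $-Um$ stops the body in finite time. A sufficiently slow rest-to-rest slew then takes it to an attitude $R_0$ with $q_0=(R_0,m_0)\in\calO$ for some $m_0$. From there, the motion $q=\phi_{Ut^2/2}(q_0)$, $\Omega=Ut$ requires the torque $Um$. Thus $\calO$ can be reached from any state, with any prescribed $\Omega$.

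\subsubsection{Flipping the Body}
A flip set is useful only if the body can pass quickly between its two orbits. The instability of the intermediate axis allows this with vanishing torque.

\begin{lemma}\label{lem:flip}
Let the body be triaxial and $\Omega$ large. A state with $J\omega=\Omega m_0$, $m_0=\pm\e_2$, and axis $\ell$ can be steered to a state with $J\omega=-\Omega m_0$ and the same axis in time $6\log\Omega/(\alpha\beta\Omega)$. The torque used is $O(\Omega^{-1})$.
\end{lemma}

\begin{proof}
Let $R_0$ be the initial attitude. Let $v$ be the unit vector along $(\beta,0,\mp\alpha)$, and put $v_\perp=m_0\times v$ and $c=\alpha\beta$. The matrix $D=J^{-1}-J_2^{-1}I=\diag(\alpha^2,0,-\beta^2)$ satisfies $Dm_0=0$ and $Dv=-cv_\perp$. With $\Omega$ held at its initial value, prescribe the attitude
\[
R(t)=e^{\Omega t\hat\ell/J_2}\,R_0\,e^{-\vartheta(t)\hat v_\perp}.
\]
Then $R\tr\ell=m_0\cos\vartheta+v\sin\vartheta$, and
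\[
\omega=\Omega J_2^{-1}R\tr\ell-\dot\vartheta v_\perp=\Omega J^{-1}R\tr\ell-\eta v_\perp,
\]
where $\eta=\dot\vartheta-c\Omega\sin\vartheta$. The spatial angular momentum is $RJ\omega=\Omega\ell-\eta RJv_\perp$. Its derivative is $Ru_2$, so
\begin{equation}\label{eq:fliptorque}
\|u_2\|\le J_3\bigl(|\dot\eta|+|\eta|\,\|\omega\|\bigr).
\end{equation}

Let $S=3\log\Omega$ and $\Theta(s)=2\arctan e^s$ for $|s|\le S-1$. Use a fixed smooth step to blend this function into $0$ on $[-S,-S+1]$ and into $\pi$ on $[S-1,S]$. The function $\Theta'-\sin\Theta$ vanishes for $|s|\le S-1$ and at $s=\pm S$. Elsewhere it and its derivative are $O(e^{-S})$.

Take $\vartheta(t)=\Theta(c\Omega t-S)$ for $0\le t\le2S/(c\Omega)$. Then $\eta=O(\Omega^{-2})$, $\dot\eta=O(\Omega^{-1})$, and $\omega=O(\Omega)$, so~\eqref{eq:fliptorque} gives the torque bound. At both ends $\eta=0$, while $\vartheta$ goes from $0$ to $\pi$. The end states are therefore as stated.
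\end{proof}

\subsubsection{Serving One Direction}
The next lemma supplies the torque for one sampling interval.

\begin{lemma}\label{lem:step}
There are $N$ and $\Omega_*$ with the following property. Let $\Omega\ge\Omega_*$, $T=N\Omega^{-1}\log\Omega$, $\xi\in\SS^2$, and $\iota\in\{0,1\}$. From any state on $\calO$ with momentum $\Omega$, an admissible torque leads in time $T$ to a state on $\calO$ with momentum $\Omega+\iota UT/2$. Along the way $\|J\omega\|\le2\Omega$, and
\begin{equation}\label{eq:step}
\frac1T\int_0^T\sigma(\xi\tr\lambda)\,dt\ge h_Z(\xi)-\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
If $Z$ is a flip set, $h_Z(\xi)$ is the larger of the two numbers $h_{Z_\ell^\pm}(\xi)$. Move to the corresponding orbit by Lemma~\ref{lem:flip}, if necessary. Choose $N$ so that the fraction $6/(\alpha\beta N)$ of time spent flipping is at most $\min\{1/2,\epsilon/(4\uh)\}$. Since $|\sigma(\xi\tr\lambda)|\le\uh$, the flip lowers the mean by at most $\epsilon/2$. If $Z$ is a spin set, take $N=1$ and omit the flip.

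In the remaining time, apply the constant multiple of $m$ that gives the required final momentum. This torque has norm at most $U$. The free time $\tau$ advances by at least $\frac12N\log\Omega$, at a rate $\Omega(1+o(1))$. By the uniform convergence in~\eqref{eq:support}, the mean of $\sigma(\xi\tr\lambda)$ over this part is within $\epsilon/2$ of $h_Z(\xi)$ for large $\Omega$. Finally, $\|J\omega\|\le\Omega+UT\le2\Omega$.
\end{proof}

\subsubsection{Specifying the Control Law}
Fix $\bar\Omega\ge\Omega_*$ and $\iota\in\{0,1\}$. Hold $u_1=\ul$ until the time $t_0$ at which $\calO$ is reached with momentum $\bar\Omega$. From then on, integrate
\begin{equation}\label{eq:z}
\begin{gathered}
\dot z=\lambda u_1-u_a,\qquad z(t_0)=0,\\
u_a=\kappa(t,y,x\str,a\str),\qquad y=x-g(t,x)z,
\end{gathered}
\end{equation}
where $\kappa$ is given by Assumption~\ref{as:baseline} for $K$ and $\epsilon$.

At a sampling time $t_j$, let $z_j=z(t_j)$ and let $\Omega_j$ be the current momentum. Set $T_j=N\Omega_j^{-1}\log\Omega_j$, $t_{j+1}=t_j+T_j$, and $\xi_j=-z_j/\|z_j\|$. If $z_j=0$, take $\xi_j=\e_1$. On $[t_j,t_{j+1})$, apply the torque of Lemma~\ref{lem:step} for $\xi_j$, and the throttle
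\begin{equation}\label{eq:throttle}
u_1(t)=\begin{cases}\uh,&\xi_j\tr\lambda(t)>0,\\ \ul,&\text{otherwise.}\end{cases}
\end{equation}
This controller is causal and admissible.

If $\iota=0$, then $T_j$ is constant. If $\iota=1$, the recursion $\Omega_{j+1}=\Omega_j+UT_j/2$ has no finite limit, so $\Omega_j\to\infty$ and $T_j\to0$. In both cases $\sum_jT_j=\infty$. Bounded inputs and Assumption~\ref{as:regular} then give solutions for all time.

\subsection{Long-term Behavior of the Closed Loop}

\emph{Proof of Theorem~\ref{th:main}(a):}
The command $u_a$ lies in $K+\epsilon\BB$. By~\eqref{eq:margin}, $\|u_a\|\le\uh$, $\epsilon\le\uh$, and $\xi_j\tr u_a\le h_Z(\xi_j)-2\epsilon$. By~\eqref{eq:throttle}, $\xi_j\tr\lambda u_1=\sigma(\xi_j\tr\lambda)$. Hence~\eqref{eq:step} gives $\xi_j\tr(z_{j+1}-z_j)\ge\epsilon T_j$. Since $\|\dot z\|\le2\uh$,
\[
\|z_{j+1}\|^2\le\|z_j\|^2-2\epsilon T_j\|z_j\|+4\uh^2T_j^2.
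\]
If $\|z_j\|\ge4\uh^2T_j/\epsilon$, the right side is at most $(\|z_j\|-\epsilon T_j/2)^2$. Otherwise $\|z_{j+1}\|\le CT_j$. Thus
\[
\|z_{j+1}\|\le\max\{\|z_j\|-\epsilon T_j/2,\ CT_j\}.
\]
Because $\sum_jT_j=\infty$, it follows that
\begin{equation}\label{eq:zbound}
\limsup_{t\to\infty}\|z(t)\|\le C\limsup_{j\to\infty}T_j.
\end{equation}

By~\eqref{eq:outer} and~\eqref{eq:z}, $y$ solves~\eqref{eq:surrogate} with
\[
w=f(t,x)-f(t,y)+\bigl(g(t,x)-g(t,y)\bigr)u_a-\dot Gz.
\]
Assumption~\ref{as:regular} gives $\|w\|+\|x-y\|\le C\|z\|$. Enlarge the gain in Assumption~\ref{as:baseline}, if necessary, to $s\mapsto\gamma(s)+s$, and denote it again by $\gamma$. For large $\bar\Omega$, that assumption and~\eqref{eq:zbound} yield
\[
\limsup_{t\to\infty}\|x-x\str\|\le\gamma\bigl(C\limsup_{j\to\infty}T_j\bigr).
\]
The choices $\iota=0$ and $\iota=1$ give the two controllers. \hfill$\blacksquare$

\begin{remark}\label{rem:rotors}
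Limits on individual rotors couple thrust and torque. Theorem~\ref{th:main} remains true for any bounded input set in $[\ul,\uh]\times\RR^3$ whose interior contains $(\ul,\uh)\times\{0\}$. Necessity is inherited from a larger product set. For sufficiency, shorten the throttle interval by $\delta$ at each end. Some ball of torques is then available throughout that interval, and the functions~\eqref{eq:support} change by at most $\delta$ on $\SS^2$.
\end{remark}

\begin{remark}
The same proofs apply to the planar pivot of~\cite{pivot}, with one phase and no separatrix. Its only spin set is the disk of radius $(\uh-\ul)/\pi$ about the origin. A planar envelope is therefore trackable exactly when it lies in this disk. The obstruction found next has no planar counterpart.
\end{remark}

\section{TRACKING THROUGH FREE FALL}\label{sec:freefall}

Free fall is the demand $a\str=0$. Put $B_1=\beta|b_1|$ and $B_3=\alpha|b_3|$. Call the vehicle \emph{exceptional} if it is symmetric about $b$, or if it is triaxial with
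\begin{equation}\label{eq:hess}
b_2=0,\qquad \uh\,|B_1-B_3|\le\ul\,(B_1+B_3).
\end{equation}
The first case is the symmetry of the Lagrange top. For $\ul=0$, \eqref{eq:hess} reads $b_2=0$ and $J_1(J_3-J_2)b_1^2=J_3(J_2-J_1)b_3^2$. This is Hess's condition~\cite{hess}, with the thrust axis in place of the direction to the center of mass.

\begin{theorem}\label{th:freefall}
Under Assumptions~\ref{as:regular} and~\ref{as:baseline}, some envelope containing the origin is trackable if and only if the vehicle is not exceptional. For an exceptional vehicle and any $\delta>0$, every reference with demand
\begin{equation}\label{eq:slow}
a\str(t)=\delta\,(\sin\delta t,\ \sin2\delta t,\ \sin3\delta t)
\end{equation}
has an error floor.
\end{theorem}

\begin{proof}
For regular $q$, define
\[
\rho(q)=\min_\pm h_{Z(q)}(\pm\ell)=\min_\pm\bigl\langle\sigma(\pm b\tr m)\bigr\rangle_q.
\]
Suppose $q$ is nonresonant and $\rho(q)>0$. Then $Z(q)$ is invariant under rotations about $\ell$. By convexity, it contains a positive and a negative multiple of $\ell$. Its width in the direction $\xi$ is $(\uh-\ul)\langle|\xi\tr\lambda|\rangle_q$. This is positive for some $\xi\perp\ell$, because $\ell\tr\lambda$ changes sign. Hence the origin is interior to $Z(q)$, and Theorem~\ref{th:main} gives a trackable neighborhood. For a triaxial body $\rho$ is continuous, since $\nu_2\ne0$, so any regular $q$ with $\rho(q)>0$ suffices. There are five cases.

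\emph{1) The body is symmetric about $b$.} Then $b\tr m$ is constant along free orbits, so $\rho\le0$.

\emph{2) The body is neither triaxial nor symmetric about $b$.} It has a symmetry axis $v\ne\pm b$, and $m$ circles $v$ uniformly when $v\tr m\ne0$. As $v\tr m\to0$ through nonresonant points, $\rho\to(\uh-\ul)\|b\times v\|/\pi>0$.

\emph{3) The body is triaxial and $0<|b_2|<1$.} A flip set is invariant under rotations about $\ell$, has $h_Z(\pm\ell)=\uh|b_2|>0$, and has positive width across $\ell$. The origin is interior to it.

In the last two cases, consider the orbits with $\alpha|m_1|<\beta|m_3|$. In the time $ds=|m_3|\,d\tau$, \eqref{eq:euler} makes $(m_1,m_2)$ a harmonic oscillator. A half period reverses $m_1$ and $m_2$ and preserves $m_3$.

\emph{4) The body is triaxial and $b=\pm\e_2$.} By this symmetry, $\rho=\frac12(\uh-\ul)\langle|m_2|\rangle_q$, which is positive unless $m=\pm\e_3$.

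\emph{5) The body is triaxial and $b_2=0$.} Let $r=|m_1/m_3|$. By the same symmetry and the homogeneity of $\sigma$, $\rho$ is a positive multiple of $\oint Q(r)\,ds$, where
\[
Q(r)=\sigma(|b_1|r-|b_3|)+\sigma(-|b_1|r-|b_3|).
\]
The function $Q$ is even and convex, hence nondecreasing for $r\ge0$. On these orbits $r<\beta/\alpha$. As the orbit approaches $\Sigma$, the conserved quantity $\beta^2m_3^2-\alpha^2m_1^2$ tends to zero while the oscillator amplitude does not. Thus $r\to\beta/\alpha$ at almost every phase.

It follows that some such orbit has $\rho>0$ exactly when $Q(\beta/\alpha)>0$. This is the inequality $\uh(B_1-B_3)>\ul(B_1+B_3)$. The orbits with $\alpha|m_1|>\beta|m_3|$ give the same inequality with $B_1$ and $B_3$ exchanged. Both inequalities fail exactly when~\eqref{eq:hess} holds.

Every nonexceptional vehicle therefore has a trackable neighborhood of the origin. For an exceptional vehicle, $\rho\le0$ everywhere, and any flip set lies in the plane $\ell^\perp$.

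Suppose that a reference with demand~\eqref{eq:slow} has no error floor for such a vehicle. Apply Lemmas~\ref{lem:weak} and~\ref{lem:limits} with $T=2\pi/\delta$. Alternative (i) fails, because $a\str$ has a simple zero at $t=\pi/\delta$ and its direction jumps there. Alternatives (ii) and (iii) each give a unit vector $\xi$ with $\xi\tr a\str\le0$ on $[0,T]$. This is impossible, since $\xi\tr a\str$ has zero mean and is not identically zero. Finally, every neighborhood of the origin contains the demand~\eqref{eq:slow} for small $\delta$.
\end{proof}

The criterion also identifies the best vehicle. Define
\[
c_0=\max_{\pi/2\le s\le\pi}\frac{|\cos s|}{s}\approx0.3365.
\]

\begin{theorem}\label{th:budget}
Let Assumptions~\ref{as:regular} and~\ref{as:baseline} hold, and let $\ul=0$. If the open ball of radius $A$ about the origin is trackable, then
\begin{equation}\label{eq:budget}
\uh\ge\pi\sqrt{1+c_0^2}\,A\approx3.31A.
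\end{equation}
When equality holds in~\eqref{eq:budget}, the ball is trackable if and only if the body is triaxial and $\varphi=\arccos|b_2|$ satisfies $\cot\varphi=c_0$, that is, $\varphi\approx71.4^\circ$. If the body is not triaxial, or if $b$ is a principal axis, then $\uh\ge4A$ is necessary.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, the ball is trackable exactly when $A\le\sup_Z\min_{\xi\in\SS^2}h_Z(\xi)$, with $Z$ ranging over spin and flip sets. For each $\lambda$, the mean of $\sigma(\xi\tr\lambda)$ over $\xi\in\SS^2$ is $\uh/4$. Spin sets therefore contribute at most $\uh/4$.

In a steady spin, $\lambda$ moves uniformly on a cone of half-angle $\varphi$. The set~\eqref{eq:support} consists of the means of $u_1\lambda$ over one revolution, for all admissible throttles. If the mean throttle is $\uh s/\pi$, the axial mean is $\uh s\cos\varphi/\pi$. The transverse mean is then largest for full thrust on one arc of length $2s$. So the set is the solid of revolution with profile
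\begin{equation}\label{eq:spindle}
\frac{\uh}{\pi}\,(s\cos\varphi,\ \sin s\sin\varphi),\qquad0\le s\le\pi.
\end{equation}

The sets $Z_\ell^\pm$ are mirror images in $\ell^\perp$. Their convex hull is bounded by the two parts $s\ge\pi/2$ and a cylinder joining them. The largest centered ball in it has radius
\[
\frac{\uh}{\pi}\min\Bigl\{\sin\varphi,\ \min_{\frac\pi2\le s\le\pi}\sqrt{s^2\cos^2\varphi+\sin^2s\,\sin^2\varphi}\Bigr\}.
\]
This vanishes at $\varphi=0$ and $\varphi=\pi/2$, which proves the last assertion. On $[0,\pi/2]$, the first entry increases strictly with $\varphi$ and the second decreases strictly. They agree when $\min_s(s^2\cos^2\varphi-\cos^2s\sin^2\varphi)=0$, that is, when $\cot\varphi=c_0$. The radius there is $\uh/(\pi\sqrt{1+c_0^2})$, which exceeds $\uh/4$.
\end{proof}

\section{MULTIROTOR EXAMPLE}\label{sec:example}

Let $x=(p,\dot p)$ with $\ddot p=\lambda u_1-g_0\e_3$, where $g_0$ is gravity, and let $b=\e_3$. Assumption~\ref{as:regular} is immediate. For Assumption~\ref{as:baseline}, write $y-x\str=(e_p,e_v)$ and use a sum of componentwise saturations, as in~\cite{ssy}:
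\[
\kappa=a\str-\sat_{2\delta}(e_v)-\sat_\delta(e_p+e_v),\qquad 3\sqrt3\,\delta\le\epsilon.
\]
If $\bar w<\delta/2$, each component of $e_v$ eventually stays in $[-2\delta,2\delta]$. Then $s=e_p+e_v$ obeys $\dot s=-\sat_\delta(s)+w_p+w_v$. The components of $s$, $e_v$, and $e_p$ have ultimate bounds $2\bar w$, $3\bar w$, and $5\bar w$. The assumption thus holds with a linear gain.

If $J_1=J_2$, the vehicle is exceptional. In particular, the envelope $\|\ddot p\str\|<A$ is not trackable for any $A>g_0$, whatever the finite thrust and torque limits are. For envelopes of this form, the customary exclusion of accelerations beyond gravity is necessary.

Now let $J_1<J_2<J_3$, and define the asymmetry
\[
\zeta=\frac{\alpha}{\sqrt{\alpha^2+\beta^2}}=\sqrt{\frac{J_3(J_2-J_1)}{J_2(J_3-J_1)}}.
\]
The largest trackable ball about free fall has a radius $A\str$ with
\begin{equation}\label{eq:sqrt}
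\tfrac18\zeta(\uh-\ul)\le A\str\le\tfrac12\zeta(\uh-\ul).
\end{equation}

To see this, note that the flip sets are flat and that orbits around $\pm\e_3$ have $\rho\le0$. By~\eqref{eq:euler}, orbits around $\pm\e_1$ have $m_2=r\sin\psi$ and $m_3=r\zeta\cos\psi$ with $0\le r<1$. Time is proportional to $\int d\psi/|m_1|$, and $\sqrt{1-r^2}\le|m_1|\le1$. On these orbits $\rho=\frac12(\uh-\ul)\langle|m_3|\rangle_q$, which gives the upper bound.

For a nonresonant orbit, $\lambda$ has zero mean, so $h_Z(\xi)=\frac12(\uh-\ul)\langle|\xi\tr\lambda|\rangle_q$. The set $Z$ is symmetric about both $\ell$ and $\ell^\perp$. It therefore contains a double cone with half-height $(\uh-\ul)\zeta r\sqrt{1-r^2}/\pi$ and radius $(\uh-\ul)\sqrt{1-r^2}/\pi$. Letting $r^2\to1/2$ gives $A\str\ge(\uh-\ul)\zeta/(\pi\sqrt6)$, and hence the lower bound.

The trackable radius thus grows like the square root of $J_2-J_1$. For $J=\diag(1,1.1,2)$, \eqref{eq:sqrt} places it between $5\%$ and $22\%$ of the throttle range.

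\section{CONCLUSIONS}\label{sec:conclusions}

Under the stated assumptions, complete tracking of a convex envelope with bounded thrust and torque is decided by the torque-free motions of the vehicle. The size of the torque limit plays no role. Free fall is a true obstruction for the exceptional vehicles of Theorem~\ref{th:freefall} and for no others.

The positive results use an exact rigid-body model with no aerodynamic torque and an instantly switching throttle. The angular rate grows as the tolerance shrinks, which Remark~\ref{rem:rate} shows to be unavoidable. The negative results persist under any further restriction of the inputs. It remains open to find the best accuracy under given limits on angular rate and throttle bandwidth, and to determine how the criterion changes when the rate of change of the demand is bounded.

\begin{appendix}
\subsection{Proof of Lemma~\ref{lem:torus}}

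Suppose first that the body is not triaxial. Write $J^{-1}=c_1I+c_2vv\tr$ with $\|v\|=1$ and $c_1>0$, taking $v=b$ if the body is symmetric about $b$. Define
\[
\Psi_\theta(R,m)=\bigl(e^{\theta_1\hat\ell}Re^{\theta_2\hat v},\ e^{-\theta_2\hat v}m\bigr),\quad \nu=(c_1,\ c_2v\tr m).
\]
This action preserves $\ell$ and $v\tr m$, and differentiating $\Psi_{\tau\nu}$ gives $V$. If $c_2\ne0$, the ratio $\nu_2/\nu_1$ is irrational on a dense set.

Now let the body be triaxial. The set $\SS^2\setminus\Sigma$ consists of four simply connected lunes, centered at $\pm\e_1$ and $\pm\e_3$. Consider a lune about $\pm\e_3$. The other two are treated in the same way.

In the time $ds=|m_3|\,d\tau$, the pair $(m_1,m_2)$ is a linear oscillator with a fixed period. Hence
\[
P(m)=\oint(1-m_1^2-m_2^2)^{-1/2}\,ds
\]
is a period of~\eqref{eq:euler}. It is positive and analytic on the whole lune, including the center. It tends to infinity at $\Sigma$, since the orbits then pass arbitrarily close to the equilibria $\pm\e_2$.

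Since $Rm$ is conserved, the rotation $R(0)\tr R(P)$ fixes $m$. It equals $e^{\chi(m)\hat m}$, where $\chi$ can be chosen real analytic because the lune is simply connected. The flow $\psi_\theta(R,m)=(e^{\theta\hat\ell}R,m)$ commutes with $\phi_\tau$, and $\phi_P=\psi_\chi$. It follows that $P$ and $\chi$ are invariant under both flows. Therefore
\[
\Psi_\theta=\psi_{\theta_1-\theta_2\chi/2\pi}\circ\phi_{\theta_2P/2\pi},\qquad \nu=(\chi,2\pi)/P
\]
define a smooth action of $\TT^2$ with the required identities.

For the density of nonresonant points, it suffices by analyticity to show that $\chi$ is not constant. Away from the center of the lune, the azimuth of $R\e_3$ about $\ell$ increases at the rate
\[
\frac{m_1^2/J_1+m_2^2/J_2}{m_1^2+m_2^2}\ge\frac1{J_3}.
\]
Its increment over the time $P$ is continuous in $m$ and equals $\chi$ modulo $2\pi$. The two therefore differ by a constant on the connected punctured lune. The increment is at least $P/J_3$, so $\chi$ is unbounded. \hfill$\blacksquare$
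\end{appendix}

\end{document}
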